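# Exact speed of pointwise and uniform convergence of multivariate kernel density estimators using unconstrained cross validation bandwidths

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dutta and Saha proved that a kernel density estimator whose random bandwidth is confined to the order $n^{-1/(d+4)}$ makes a uniform error above $\epsilon$ with probability $O(\exp(-cn^{4/(d+4)}))$. They left unconstrained selection open. We solve this problem for unbiased and smoothed cross validation, with matching upper and lower bounds, full bandwidth matrices and no moment condition. For unbiased cross validation and smooth densities the exponent has order $\min(\epsilon^2n^{4/(d+4)},\epsilon\sqrt n)$, so their bound extends exactly when $d\ge4$. For $d\ge5$ we find the constant in the exponent. No estimator satisfying an $L_2$ oracle inequality over bounded densities can beat the speed $\sqrt n$ when $d\le4$.

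**keywords.** kernel density estimator, random bandwidth, cross validation, large deviations.

## 1 Introduction

Consider an i.i.d. sample $X_1,\dots,X_n$ from a density $f$ on $\mathbb R^d$. For a symmetric positive definite matrix $H$ with determinant $|H|$, the kernel density estimator (KDE) is
$$\hat f_H(x)=\frac1n\sum_{i=1}^nK_H(x-X_i),\qquad K_H(z)=\frac{K(H^{-1}z)}{|H|}.$$
Bandwidth vectors correspond to diagonal $H$. Put $h_n=n^{-1/(d+4)}$ and $r_n=nh_n^d=h_n^{-4}$. For a random bandwidth vector in $I_n=\prod_j[a_jh_n,b_jh_n]$ and a Lipschitz density with a finite moment, Dutta and Saha (2017, Theorem 2) proved
$$P(\|\hat f_{\hat H}-f\|_\infty>\epsilon)=O(n^Ce^{-cr_n}).\tag{1.1}$$
In their Remark 1(iii) they posed the problem of bandwidths that optimize a selection criterion over all of $(0,\infty)^d$.

For nonrandom bandwidths, exact large and moderate deviations are due to Louani (1998) and Gao (2003). Bounds uniform in the bandwidth were obtained by Einmahl and Mason (2005), Jiang (2017) and Portier (2026). To apply them to an unconstrained selector, one must know how likely it is to undersmooth badly.

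The theory of cross validation mainly concerns $L_2$ loss. Stone (1984) proved asymptotic optimality of the unconstrained selector, and Nolan and Pollard (1987) approached this through U-processes. The closest exponential result we know is the oracle inequality of Lerasle, Magalhães and Reynaud-Bouret (2016, Theorem 3.1), for penalized least squares over finite families. Its remainder is $t^2/n$ at probability level $e^{-t}$. Combined with the uniform bounds above, it gives an exponent of order at most $n^{1/3}$ in (1.1).

In this paper we determine the true exponent. It exceeds $n^{1/3}$ for $d\le7$, and for $d\le3$ it is smaller than $r_n$. In low dimension, a local excess of order $\sqrt n$ observations is enough to make cross validation choose a bandwidth that resolves that excess. We treat independent observations only.

### 1.1 Notation and Assumptions

Let $\mathcal P$ be the set of symmetric positive definite matrices and $\|H\|$ the operator norm. The *three cones* are $\mathcal P$, its diagonal members and its scalar members. We define $G_H$ like $K_H$ for any function $G$, and write $G_b=G_{bI}$. The Fourier transform of $u$ is $u^\wedge$. Let $F_n$ be the empirical measure, $F$ the law of $X_1$, and $\nu=F_n-F$. Positive constants $c,C$ may change between occurrences, and $n\ge3$.

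With $R=\int K^2$ and a nonrandom, nonempty search set $\mathcal H_n\subset\mathcal P$, put
$$B_u(H)=\|K_H*u-u\|_2^2,\qquad M_u(H)=B_u(H)+\frac R{n|H|},\qquad M_n(u)=\inf_{H\in\mathcal H_n}M_u(H).$$
A *minimizer* of a criterion is any measurable $\hat H\in\mathcal H_n$ that comes within $1/n$ of the infimum whenever the infimum is finite.

Call $G$ *regular* if it is even and Lipschitz and $|G|\le C\omega$, where $\omega(z)=(1+|z|)^{-d-3}$. Convolutions of regular functions are regular.

**Assumption 1:** $K$ is a regular probability density with covariance matrix $\mu I$.

**Assumption 2:** $f$ is uniformly continuous. (It is then bounded and attains its maximum.)

**Assumption 3:** $f$ is $C^2$, with bounded and square integrable second derivatives.

Assumption 1 covers the Gaussian and Epanechnikov kernels and is in force throughout.

## 2 Main results

### 2.1 Unbiased cross validation case

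Here $\hat H$ is a minimizer over $\mathcal H_n$ of
$$\mathrm{UCV}(H)=\int\hat f_H^2-\frac2{n(n-1)}\sum_{i\ne j}K_H(X_i-X_j).$$
Call $\mathcal H_n$ *admissible* if there are a fixed $S\in\mathcal P$ and numbers $0\le s_n\le h_n$ such that $hS\in\mathcal H_n$ for all positive $h\in[s_n,h_n]$, and $|H|\ge s_n^d|S|$ on $\mathcal H_n$. The rectangle $I_n$ is admissible with $s_n=h_n$, and the three cones are admissible with $s_n=0$. Define
$$T_n(\epsilon)=\max\Big\{\epsilon^2ns_n^d,\ \min\big(\epsilon^2r_n,\ \epsilon\sqrt n\big)\Big\}.$$

**Theorem 1.** *Let Assumptions 1–3 hold and let $\mathcal H_n$ be admissible. Fix $\epsilon_1>0$ and $x$ with $f(x)>0$. There are $c,C,C_0,n_0$ such that, for $n\ge n_0$ and $C_0\sqrt{\log n/r_n}\le\epsilon\le\epsilon_1$,*
$$e^{-CT_n(\epsilon)}\le P(|\hat f_{\hat H}(x)-f(x)|>\epsilon)\le P(\|\hat f_{\hat H}-f\|_\infty>\epsilon)\le e^{-cT_n(\epsilon)}.\tag{2.1}$$

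**Corollary 1.** *Under Assumptions 1–3, for cross validation over any of the three cones and any fixed $\epsilon>0$,*
$$-\log P(\|\hat f_{\hat H}-f\|_\infty>\epsilon)\asymp n^{\min\{1/2,\ 4/(d+4)\}}.$$
*Thus (1.1) holds for this selector if and only if $d\ge4$.*

When $\epsilon^2r_n$ is much smaller than $\epsilon\sqrt n$, we can identify the constant. Put
$$\alpha(A)=\frac{\mu^2}4\|\mathrm{tr}(A^2D^2f)\|_2^2+\frac R{|A|},\qquad\psi_\epsilon(\theta)=\frac1{\epsilon^2}\int\big(e^{\epsilon\theta K}-1-\epsilon\theta K\big),$$
with $\psi_0(\theta)=R\theta^2/2$, and let $J_{\epsilon,a}(z)=\sup_{\theta\in\mathbb R}\{\theta z-a\psi_\epsilon(\theta)\}$.

**Theorem 2.** *Let Assumptions 1–3 hold and let $\mathcal H_n$ be one of the three cones. Then $\alpha$ has a unique minimum point $A_*$ in that cone. If $0<\epsilon_n\to\epsilon\in[0,\infty)$, $\epsilon_n^2r_n/\log n\to\infty$ and $\epsilon_nr_n/\sqrt n\to0$, then*
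$$\lim_{n\to\infty}\frac{-\log P(\|\hat f_{\hat H}-f\|_\infty>\epsilon_n)}{\epsilon_n^2r_n}=|A_*|\,J_{\epsilon,\|f\|_\infty}(1).$$
*The same holds for the error at a point $x$ with $f(x)>0$, with $f(x)$ replacing $\|f\|_\infty$.*

This is the constant of the nonrandom optimal bandwidth $h_nA_*$. The theorem covers fixed $\epsilon$ for $d\ge5$, and a range of moderate deviations for every $d$. If instead $\epsilon_nr_n/\sqrt n\to\infty$, Theorem 1 shows that the limit is zero.

The next two results need no derivatives.

**Theorem 3.** *Let Assumptions 1 and 2 hold, and let $\mathcal H_n$ be any search set with $M_n(f)\log n\to0$. For every $\epsilon>0$ there is $c>0$ such that, for large $n$,*
$$P(\|\hat f_{\hat H}-f\|_\infty>\epsilon)\le\exp\big(-c\min\{\sqrt n,\ 1/M_n(f)\}\big).$$

**Theorem 4.** *Let $\mathcal H_n$ be one of the three cones. Let $\check f_n$ be any estimators such that, for every $L$, there are $C_L,n_L$ with*
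$$P_u\big(\|\check f_n-u\|_2^2\le C_L\{M_n(u)+n^{-1/2}\}\big)\ge1/2\tag{2.2}$$
*for all densities $u\le L$ and all $n\ge n_L$. If $f$ satisfies Assumption 2 and $M_n(f)=O(n^{-1/2})$, then for every $\epsilon>0$ there is $C$ such that, for large $n$,*
$$P_f(\|\check f_n-f\|_\infty>\epsilon)\ge e^{-C\sqrt n}.$$
*The estimator $\hat f_{\hat H}$ satisfies (2.2).*

**Remark 1.** (i) Under Assumption 3, the condition $M_n(f)=O(n^{-1/2})$ holds when $d\le4$. By Theorems 3 and 4, cross validation then has the best speed among all estimators obeying (2.2).

(ii) For Lipschitz $f$ we have $B_f(hI)\le2\|K_h*f-f\|_\infty\le Ch$, so $M_n(f)=O(n^{-1/(d+1)})$ on each cone. Theorem 3 therefore extends the complete convergence of Dutta and Saha (2017, Corollary 1) to unconstrained cross validation, without their moment condition.

(iii) For the widened rectangles in their Remark 1(iii), $s_n=n^{-\delta}h_n$ and their exponent is $n^{-d\delta}r_n$. Theorem 1 shows that the exact order for cross validation is $\max\{n^{-d\delta}r_n,\min(r_n,\sqrt n)\}$.

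### 2.2 Smoothed cross validation case

Let $\varphi$ be the standard normal density and $\tilde f=\varphi_g*F_n$ a pilot estimate with nonrandom bandwidth $g=g_n$. The smoothed cross validation criterion, with diagonal terms included, is $\mathrm{SCV}(H)=M_{\tilde f}(H)$. See Hall, Marron and Park (1992) and Duong and Hazelton (2005).

**Theorem 5.** *Let Assumptions 1–3 hold, $g\to0$ and $g/h_n\to\infty$. Let $\hat H$ minimize SCV over one of the three cones. For fixed $\epsilon>0$ and $x$ with $f(x)>0$, (2.1) holds for large $n$ with $T_n(\epsilon)$ replaced by*
$$T_n^*=r_n\min\big\{1,\ (ng^4/r_n)^{d/(2d+4)}\big\}.$$

**Remark 2.** In this range of pilots, (1.1) extends to unconstrained SCV exactly when $g\ge cn^{-d/(4d+16)}$. This can be arranged in every dimension. The usual order $g\asymp n^{-1/(d+6)}$ falls short for $d=1,2,3$, where it gives the speeds $n^{31/42}$, $n^{5/8}$ and $n^{17/30}$.

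## 3 Proofs

### 3.1 Lemmas and their proofs

Lemmas 1–3 give deviation bounds over all of $\mathcal P$, and Lemma 4 applies them to UCV. Lemma 5 controls the bias, and Lemma 6 is used for the lower bounds. All suprema reduce to countable ones by continuity.

Write $\|Z\|_{(p)}=(E|Z|^p)^{1/p}$ for $p\ge1$. Let $\sigma_i,\sigma_j'$ be independent random signs and $(X_j')$ an independent copy of the sample. We use the following standard inequalities. For the first three see de la Peña and Giné (1999), where decoupling is Theorem 3.1.1. For the last see Rudelson and Vershynin (2013).

- *Symmetrization.* For independent processes $Y_i$, $\big\|\sup|\sum(Y_i-EY_i)|\big\|_{(p)}\le2\big\|\sup|\sum\sigma_iY_i|\big\|_{(p)}$.
- *Khintchine.* $\|\sum\sigma_ia_i\|_{(p)}\le(p\sum a_i^2)^{1/2}$.
- *Decoupling.* $\big\|\sup_k|\sum_{i\ne j}k(X_i,X_j)|\big\|_{(p)}\le C\big\|\sup_k|\sum_{i\ne j}k(X_i,X_j')|\big\|_{(p)}$.
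- *Hanson–Wright.* $\|\sum a_{ij}\sigma_i\sigma_j'\|_{(p)}\le C\{(p\sum a_{ij}^2)^{1/2}+p\|(a_{ij})\|\}$.

Also, for $p\ge\log n$,
$$\Big\|\max_{k\le n^\kappa}|Z_k|\Big\|_{(p)}\le n^{\kappa/p}\max_k\|Z_k\|_{(p)}\le e^\kappa\max_k\|Z_k\|_{(p)}.\tag{3.1}$$

**Lemma 1.** *Let $G$ be regular and $z_1,\dots,z_m\in\mathbb R^d$, $m\ge2$. The pairs $(x,H)$ can be split into at most $m^C$ cells, on each of which every $G(H^{-1}(x-z_k))$ varies by at most $C/m$.*

*Proof.* The coordinates of $H^{-1}(x-z_k)$ are linear in $(H^{-1}x,H^{-1})\in\mathbb R^{d+d^2}$. Compare each of them with each point of $m^{-1}\mathbb Z\cap[-m,m]$. These $N\le3dm^3$ affine functions have at most $(CN)^{d+d^2}$ sign patterns, which define the cells. Fix a cell and $k$. Either some coordinate stays outside $[-m,m]$, and then $|G|\le C/m$, or all coordinates vary by at most $1/m$, and the Lipschitz property applies. □

Call a family $\mathcal U$ *simple*, with constant $\kappa$, if its members are bounded by $\kappa$ and, for any $n$ points, it splits into at most $n^\kappa$ cells on which the value at each point varies by at most $\kappa/n$. The next lemma is a version of the Vapnik–Chervonenkis relative deviation inequality.

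**Lemma 2.** *Let $\mathcal U$ be simple and $t\ge\log n$. With $C$ depending only on $\kappa$:*

*(i) if $F(u^2)\le v$ on $\mathcal U$, then $\|\sup_u|n\nu(u)|\|_{(t)}\le C(\sqrt{tnv}+t)$;*

*(ii) with probability at least $1-e^{-t}$, $|\nu(u)|\le C(\sqrt{tF(u^2)/n}+t/n)$ for all $u\in\mathcal U$.*

*Proof.* Let $W=\|\sup_u\sum_iu(X_i)^2\|_{(t)}$. Symmetrize, condition on the sample, and choose one function from each cell. Khintchine's inequality and (3.1) give
$$\big\|\sup_u|n\nu(u)|\big\|_{(t)}\le C(\sqrt{tW}+1).$$
The same bound holds for the simple family $\{u^2\}$, because $u^4\le\kappa^2u^2$. Hence $W\le nv+C(\sqrt{tW}+1)$, so $W\le C(nv+t)$. This proves (i).

For (ii), apply (i) to the subfamilies $\{F(u^2)\le2^k/n\}$, $k\ge0$. At most $Cn$ of them are needed. Use $P(Z>\lambda\|Z\|_{(t)})\le\lambda^{-t}$ with a large constant $\lambda$, and sum. □

Since $t$ may be replaced by a constant multiple, we can intersect any fixed number of such events at the cost of enlarging $C$. Define
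$$U_H(G)=\frac1{n(n-1)}\sum_{i\ne j}\big\{G_H(X_i-X_j)-G_H*f(X_i)-G_H*f(X_j)+F(G_H*f)\big\},$$
$$\ell_H=f-2K_H*f+K_H*K_H*f,\qquad\tau=\frac tn\Big(1+\frac t{n|H|}\Big).$$

**Lemma 3.** *Let $f\le L$, let $G$ be regular and let $t\ge\log n$. With probability at least $1-e^{-t}$, for all $H\in\mathcal P$,*

*(i) $\|G_H*\nu\|_\infty\le C\{\sqrt{t/(n|H|)}+t/(n|H|)\}$;*

*(ii) $|U_H(G)|\le C\{\sqrt{\tau/(n|H|)}+\tau\}$;*

*(iii) $\|G_H*\nu\|_2^2\le C\{1/(n|H|)+\tau\}$;*

*(iv) $|\nu(\ell_H)|\le C\{\sqrt{tM_f(H)/n}+t/n\}$.*

*The constant depends only on $d,K,G,L$.*

Part (i) is of the known type discussed in the introduction. For a single $H$, (ii) follows from Giné, Latała and Zinn (2000). The treatment of the smoothed family in (iv) follows an idea of Nolan and Pollard (1987).

*Proof.* (i) By Lemma 1 the functions $G(H^{-1}(x-\cdot))$ form a simple family. Their second moments are at most $C|H|$, so Lemma 2(ii) applies.

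(ii) First restrict $H$ to $\{\min(|H|,1)\le v\}$. Let
$$D=\sup_{x,H}\sum_i\omega(H^{-1}(x-X_i))+\sup_{x,H}\sum_j\omega(H^{-1}(x-X_j')).$$
The function $\omega$ is regular, and each summand has first and second moments at most $Cv$. Lemma 2(i) gives $\|D\|_{(t)}\le C(nv+t)$.

Put $a_{ij}(H)=G(H^{-1}(X_i-X_j'))$ for $i\ne j$, and $a_{ii}=0$. Decoupling, followed by conditional symmetrization in each sample, gives
$$\Big\|\sup_Hn(n-1)|H|\,|U_H(G)|\Big\|_{(t)}\le C\Big\|\sup_H\Big|\sum a_{ij}(H)\sigma_i\sigma_j'\Big|\Big\|_{(t)}.$$
All absolute row and column sums of $(a_{ij})$ are at most $CD$. Hence $\|(a_{ij})\|\le CD$ and $\sum a_{ij}^2\le CnD$. Given both samples, Lemma 1 with the $n^2$ points $X_j'-X_i$ reduces the supremum to $n^C$ matrices, with error at most $C$. By Hanson–Wright and (3.1), the right side is at most
$$C\big\{\sqrt{tn(nv+t)}+t(nv+t)\big\}.$$
Apply Markov's inequality as before for $v=2^k/n$, $0\le k\le\lceil\log_2n\rceil$. Every $H$ is covered by a $v$ with $nv\le2n|H|+1$. Dividing by $n(n-1)|H|$ proves (ii).

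(iii) Expand the square. The diagonal terms total at most $4\|G\|_2^2/(n|H|)$, and the others total $(1-1/n)U_H(G*G)$. Now use (ii).

(iv) We have $|\ell_H|\le2L$. If $|H|<n^{-2}$, then $M_f(H)\ge Rn$ and the claim is immediate. Also $F(\ell_H^2)\le4LB_f(H)$. By Lemma 2(ii), it remains to show that $\{Q_H*f:|H|\ge n^{-2}\}$ is simple for $Q=K$ and $Q=K*K$.

Lemmas 1 and 2(ii), with sample size $N=n^8$, show that there are points $y_1,\dots,y_N$ with
$$\sup_{z,H}\Big|\,|H|\,Q_H*f(z)-\frac1N\sum_kQ(H^{-1}(z-y_k))\Big|\le Cn^{-3}.$$
Given $z_1,\dots,z_n$, apply Lemma 1 with $x=0$ to the $n^9$ points $y_k-z_i$. Refine the cells so that $1/|H|\in(0,n^2]$ varies by at most $1/n$. This gives $n^C$ cells, on each of which every $Q_H*f(z_i)$ varies by at most $C/n$. □

**Lemma 4.** *Let $f\le L$, $0<\delta\le1$ and $v_n=\inf_{\mathcal H_n}|H|$. There are $c,C$, depending only on $d,K,L,\delta$, such that for $\log n\le t\le c\max(\sqrt n,nv_n)$ the UCV minimizer satisfies*
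$$P\big(M_f(\hat H)\le(1+\delta)M_n(f)+Ct/n\big)\ge1-e^{-t}.$$

*Proof.* Let $G=K*K-2K$. Then $G_H*f=\ell_H-f$ and $F(G_H*f)=B_f(H)-\|f\|_2^2$. Expanding $\int\hat f_H^2$ gives
$$\mathrm{UCV}(H)=Z+M_f(H)+2\nu(\ell_H)+U_H(G)-E_H,$$
where $Z=-\|f\|_2^2-2\nu(f)$ does not depend on $H$, and
$$0\le E_H=\frac{\sum_{i\ne j}(K*K)_H(X_i-X_j)}{n^2(n-1)}\le\frac{\|(K*K)_H*F_n\|_\infty}{n-1}.$$
On the events of Lemma 3 we have $E_H\le C\tau$. Hence, for every $\eta>0$,
$$|\mathrm{UCV}(H)-Z-M_f(H)|\le C\big(\sqrt{\tau M_f(H)}+\tau\big)\le\eta M_f(H)+C_\eta\Big(\frac tn+\frac{t^2}{n^2|H|}\Big).$$
If $t\le c\sqrt n$, the last fraction is at most $c^2M_f(H)/R$. If $t\le cnv_n$, it is at most $ct/n$ on $\mathcal H_n$. For small $c$, the error is therefore at most $2\eta M_f(H)+2C_\eta t/n$ on $\mathcal H_n$. Take $\eta$ small in terms of $\delta$ and compare $\hat H$ with any other member of $\mathcal H_n$. □

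**Lemma 5.** *(i) For $u\in L_2\cap C^2$,*
$$B_u(H)\le C\|H\|^4\|\Delta u\|_2^2,\qquad\|K_H*u-u\|_\infty\le C\|H\|^2\|D^2u\|_\infty.$$
*(ii) Let $u\in L_2$ satisfy $|u^\wedge(\xi)|\ge1/2$ for $|\xi|\le\rho$. Then*
$$B_u(H)\ge c\min(\|H\|,1)^4.\tag{3.2}$$
*If also $u=u_0+a\chi((\cdot-x)/b)$, with $a\ge0$, $0<b\le1$ and $0\ne\chi\in L_2$, then*
$$B_u(H)\ge c\min(\|H\|,b)^4\max\big\{1,\ c\,a\,b^{d/2-2}-\|\Delta u_0\|_2\big\}^2.\tag{3.3}$$
*Here $c$ depends only on $K,\rho,\chi$.*

*Proof.* The function $K^\wedge$ is real, is less than one away from the origin, and vanishes at infinity. Near the origin, $1-K^\wedge(\xi)\sim\mu|\xi|^2/2$. Plancherel's theorem thus gives
$$B_u(H)\asymp\int\min(|H\xi|,1)^4|u^\wedge(\xi)|^2d\xi.\tag{3.4}$$
This proves the first part of (i). The second is Taylor's formula.

Let $e$ be a unit eigenvector of $H$ with eigenvalue $\|H\|$, and define a seminorm by
$$N(u)^2=\int\min(|e\cdot\xi|,1/b)^4|u^\wedge(\xi)|^2d\xi.$$
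Since $|H\xi|\ge\|H\||e\cdot\xi|$, (3.4) gives $B_u(H)\ge c\min(\|H\|,b)^4N(u)^2$. Integration over $|\xi|\le\min(\rho,1)$ gives $N(u)\ge c$, and $b=1$ yields (3.2). Finally, $N(u_0)\le C\|\Delta u_0\|_2$ and
$$N(u-u_0)^2=a^2b^{d-4}\int\min(|e\cdot\xi|,1)^4|\chi^\wedge|^2d\xi\ge ca^2b^{d-4},$$
because the integral is positive and continuous in $e$. The triangle inequality gives (3.3). □

The last lemma is the usual two-point change of measure, as used for adaptive estimation by Brown and Low (1996).

**Lemma 6.** *Let $\beta\ge0$ be supported in $\{f\ge a\}$, where $a>0$, and let $\int\beta\le1$. Put*
$$f^*=\Big(1-\int\beta\Big)f+\beta.\tag{3.5}$$
*If $P_{f^*}(E)\ge1/2$, then $P_f(E)\ge\frac14\exp(-n\|\beta\|_2^2/a)$.*

*Proof.* We have $\int f^{*2}/f\le1+\|\beta\|_2^2/a$. By Cauchy–Schwarz, $P_{f^*}(E)^2\le P_f(E)(\int f^{*2}/f)^n$. □

### 3.2 Proof of Theorems

Fix a smooth $\phi$ supported in the unit ball, with $0\le\phi\le\phi(0)=1$. Throughout, $n$ is large. Lemma 4 is used with $\delta=1$ unless stated otherwise.

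**Proof of Theorem 1.** Write $T=T_n(\epsilon)$. Then $C_0^2\log n\le T\le\epsilon^2r_n$. All estimates below are uniform in $\epsilon$.

*Upper bound.* Let $t=\gamma T$, with $\gamma$ small and $C_0^2\ge1/\gamma$. Since $T\le C\max(\sqrt n,nv_n)$, Lemma 4 applies. Also $M_n(f)\le M_f(h_nS)\le C/r_n$. So with probability at least $1-2e^{-t}$, Lemma 3(i) holds and
$$M_f(\hat H)\le C(1/r_n+t/n).\tag{3.6}$$
The right side tends to zero. By (3.2) and Lemma 5(i),
$$\|K_{\hat H}*f-f\|_\infty\le CM_f(\hat H)^{1/2}\le C(r_n^{-1/2}+\epsilon h_n^{d/2})\le\epsilon/2.$$
If $T=\epsilon^2ns_n^d$, admissibility gives $t/(n|\hat H|)\le C\gamma\epsilon^2$. Otherwise $T\le\epsilon\sqrt n$, and (3.6) gives
$$\frac t{n|\hat H|}\le C\Big(\frac t{r_n}+\frac{t^2}n\Big)\le C\gamma\epsilon^2.$$
For small $\gamma$, Lemma 3(i) yields $\|K_{\hat H}*\nu\|_\infty\le\epsilon/2$. This proves the upper bound.

*Lower bound.* Define $h$ by $n\epsilon^2h^d=T$. Then $s_n\le h\le h_n$, so $hS\in\mathcal H_n$. Either $h=h_n$ or $h^d\ge1/(\epsilon\sqrt n)$. In both cases
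$$1/(nh^d)\le h^4+\epsilon^2h^d.\tag{3.7}$$
For a large constant $\Lambda$, put
$$b=\Lambda h,\qquad\beta=3\epsilon\phi((\cdot-x)/b),\qquad q=1+\epsilon^2b^{d-4},$$
and define $f^*$ by (3.5). These densities are uniformly bounded and converge to $f$ in $L_1$, so Lemma 5(ii) applies with a fixed $\rho$. Also $\|\Delta f^*\|_2^2\le Cq$. By (3.3), Lemma 5(i) and (3.7),
$$B_{f^*}(H)\ge cq\min(\|H\|,b)^4,\qquad M_{f^*}(hS)\le C(h^4q+\epsilon^2h^d)\le Cb^4q/\Lambda,$$
with constants independent of $\Lambda$.

Now sample from $f^*$ and use Lemmas 3 and 4 with $t=\log n$, noting that $t/n\le1/(nh^d)$. With probability at least $1-2/n$, Lemma 3(i) holds and $M_{f^*}(\hat H)\le Cb^4q/\Lambda$. For large $\Lambda$ this forces $\|\hat H\|^4\le Cb^4/\Lambda$. Therefore
$$\|K_{\hat H}*f^*-f^*\|_\infty\le C\|\hat H\|^2(1+\epsilon b^{-2})\le C\Lambda^{-1/2}(b^2+\epsilon).$$
Since $b^2=o(\epsilon)$, we can fix $\Lambda$ so that this is at most $\epsilon/2$. Moreover,
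$$\frac{\log n}{n|\hat H|}\le C(b^4+\epsilon^2b^d)\log n\le C\epsilon^2\big(\Lambda^4/C_0^2+o(1)\big).$$
For large $C_0$, Lemma 3(i) bounds the stochastic error by $\epsilon/2$ too. Since $f^*(x)-f(x)=(3-o(1))\epsilon$, we obtain
$$P_{f^*}\big(\hat f_{\hat H}(x)-f(x)>\epsilon\big)\ge1/2.$$
Finally, $f\ge f(x)/2$ on the support of $\beta$, and $n\|\beta\|_2^2\le C\Lambda^dT$. Apply Lemma 6. □

**Proof of Theorem 2.** *Step 1: location of the bandwidth.* By Plancherel's theorem and dominated convergence, $r_nM_f(h_nA)\to\alpha(A)$ uniformly on compact subsets of $\mathcal P$. By (3.2),
$$r_nM_f(h_nA)\ge c\min(\|A\|^4,r_n)+R/|A|.$$
So the sublevel sets at any fixed level eventually lie in one compact subset of $\mathcal P$, and $\alpha$ attains its minimum on the cone. The minimum point is unique, since $\alpha$ is strictly convex in $A^2$ and squaring maps each cone onto itself. Hence for every $\eta>0$ there is $\delta>0$ such that, for $H$ in the cone and large $n$,
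$$M_f(H)\le(1+2\delta)M_n(f)\quad\Longrightarrow\quad\|H/h_n-A_*\|\le\eta.$$
Fix $\Lambda\ge1$ and let $t=\Lambda\epsilon_n^2r_n$. Then $t=o(\sqrt n)$ and $t/n=o(1/r_n)$. Lemma 4 gives $P(\|\hat H/h_n-A_*\|>\eta)\le e^{-t}$.

*Step 2: reduction to a nonrandom bandwidth.* Let $H_*=h_nA_*$ and $\zeta=K_{H_*}*\nu$. Given $\lambda\in(0,1)$, choose $\eta$ so that $\|A-A_*\|\le\eta$ implies $|A|\ge|A_*|/2$ and
$$\|K_A-K_{A_*}\|_\infty+\|K_A-K_{A_*}\|_2\le\lambda.$$
For such $A$ and all $y$, the functions $\lambda^{-1}(K_A-K_{A_*})((y-\cdot)/h_n)$ are bounded by one and have second moments at most $Ch_n^d$. For $n\ge1/\lambda$ they form a simple family, with a constant independent of $\lambda$. Indeed, use Lemma 1 with $m=n^2$ for each term, repeating points, and discretize $1/|A|$ with mesh $n^{-2}$.

By Lemma 2(ii) and Step 1, with probability at least $1-2e^{-t}$,
$$\|K_{\hat H}*\nu-\zeta\|_\infty\le C\lambda\big(\sqrt{t/r_n}+t/r_n\big)\le C\lambda\Lambda\epsilon_n.$$
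On this event the bias is $O(h_n^2)=o(\epsilon_n)$. Since $\lambda$ is arbitrary, for all $\gamma>0$, $\Lambda\ge1$ and large $n$,
$$P(\|\hat f_{\hat H}-f-\zeta\|_\infty>\gamma\epsilon_n)\le2e^{-\Lambda\epsilon_n^2r_n}.\tag{3.8}$$

*Step 3: deviations of $\zeta$.* These limits go back to Louani (1998) and Gao (2003), and we derive the form needed here. Put $m=n|H_*|=|A_*|r_n$ and
$$k_\theta(y)=m\int\big(e^{\theta\epsilon_nK(z)}-1-\theta\epsilon_nK(z)\big)f(y-H_*z)\,dz.$$
Independence and expansion of the logarithm give, for fixed $\theta$,
$$k_\theta(y)-O(m\epsilon_n^2|H_*|)\le\log Ee^{\theta\epsilon_nm\zeta(y)}\le k_\theta(y).$$
After division by $m\epsilon_n^2$, both bounds tend to $f(y)\psi_\epsilon(\theta)$, which is finite and differentiable on $\mathbb R$. By the Gärtner–Ellis theorem (Dembo and Zeitouni 1998, Theorem 2.3.6), $\zeta(y)/\epsilon_n$ satisfies a large deviation principle with speed $m\epsilon_n^2$ and rate $J=J_{\epsilon,f(y)}$.

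For $\theta\ge0$ we have $\psi_\epsilon(-\theta)\le R\theta^2/2\le\psi_\epsilon(\theta)$. So if $f(y)>0$, then $J$ is finite, continuous and increasing on $(0,\infty)$, and $J(-z)\ge J(z)$ there. Thus, for $z>0$,
$$-(m\epsilon_n^2)^{-1}\log P(|\zeta(y)|>z\epsilon_n)\to J_{\epsilon,f(y)}(z).\tag{3.9}$$

For the supremum, fix $\theta>0$. We have $k_{-\theta}\le k_\theta\le m\epsilon_n^2\|f\|_\infty\psi_{\epsilon_n}(\theta)$ and $\int k_\theta\le Cn$. Hence
$$E\int\big\{\cosh(\theta\epsilon_nm\zeta)-1\big\}\le\int k_\theta e^{k_\theta}\le Cn\exp\{m\epsilon_n^2\|f\|_\infty\psi_{\epsilon_n}(\theta)\}.$$
The Lipschitz constant of $\zeta$ is at most $Ch_n^{-d-1}\le Cn$. So $\|\zeta\|_\infty>z\epsilon_n$ implies $|\zeta|\ge z\epsilon_n-1/n$ on a ball of volume $cn^{-2d}$. Since $\log n=o(m\epsilon_n^2)$, Markov's inequality gives
$$P(\|\zeta\|_\infty>z\epsilon_n)\le\exp\big[-m\epsilon_n^2\{\theta z-\|f\|_\infty\psi_\epsilon(\theta)-o(1)\}\big].$$
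Optimize over $\theta$. The matching lower bound is (3.9) at a maximum point of $f$. Both assertions now follow from (3.8), by taking $z=1\pm\gamma$ and $\Lambda$ large, and then letting $\gamma\to0$. □

**Proof of Theorem 3.** Take $t=\gamma\min\{\sqrt n,1/M_n(f)\}$ with $\gamma$ small. With probability at least $1-2e^{-t}$, Lemma 3(i) holds and $M_f(\hat H)\le2M_n(f)+Ct/n=o(1)$. By (3.2), $\|\hat H\|=o(1)$, so uniform continuity makes the bias at most $\epsilon/2$. Also $t/(n|\hat H|)\le tM_f(\hat H)/R\le C\gamma$, so the stochastic error is at most $\epsilon/2$. □

**Proof of Theorem 4.** Choose $H'$ in the cone with $M_f(H')\le Cn^{-1/2}$. Then $|H'|\ge cn^{-1/2}$, so $H=\lambda_nH'$ has $|H|=n^{-1/2}$ for some $\lambda_n\le C$. By (3.4), $B_f(H)\le Cn^{-1/2}$, and by (3.2), $\|H\|\to0$.

Take $x$ with $f(x)>0$, put $\beta=3\epsilon\phi((\Lambda H)^{-1}(\cdot-x))$, and define $f^*$ by (3.5). A change of variables gives
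$$B_\beta(H)=9\epsilon^2\Lambda^dn^{-1/2}B_\phi(I/\Lambda)\le C\Lambda^{d-4}n^{-1/2}.$$
Hence $M_n(f^*)\le C(1+\Lambda^{d-4})n^{-1/2}$, and $f^*\le\|f\|_\infty+3\epsilon$.

If $\|\check f_n-f\|_\infty\le\epsilon$, then $f^*-\check f_n\ge\epsilon/2$ on $\{\beta\ge2\epsilon\}$, so $\|\check f_n-f^*\|_2^2\ge c\Lambda^dn^{-1/2}$. For large fixed $\Lambda$, this is incompatible with the event in (2.2) for $u=f^*$. Therefore $P_{f^*}(\|\check f_n-f\|_\infty>\epsilon)\ge1/2$. Since $n\|\beta\|_2^2=O(\sqrt n)$, Lemma 6 gives the bound.

For the last assertion, sample from $u\le L$ and apply Lemmas 3(iii) and 4 with $t=\log n$. With probability at least $1-2/n$,
$$\|\hat f_{\hat H}-u\|_2^2\le2B_u(\hat H)+2\|K_{\hat H}*\nu\|_2^2\le C_L\{M_n(u)+\log n/n\}.\qquad\square$$

**Proof of Theorem 5.** Write $T=T_n^*$, define $h$ by $nh^d=T$, and let $q=1+h^d/g^4$. Then $h\le h_n=o(g)$ and $T\ge\min(r_n,ng^4)\ge n^c$. If $ng^4\ge r_n$, then $h^4=1/T$ and $q\le2$. Otherwise $h^{d+4}/g^4=1/T$ and $h^4\le1/T$. In both cases
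$$1/T\le h^4q\le2/T.\tag{3.10}$$
For $\log n\le t\le T$ we have $t\le ng^d$. Lemma 3(iii) with $G=\Delta\varphi$ gives, with probability at least $1-e^{-t}$,
$$\|\Delta(\varphi_g*\nu)\|_2^2\le C\Big(\frac1{ng^{d+4}}+\frac t{ng^4}\Big).\tag{3.11}$$
By Hoeffding's inequality, nine tenths of the sample lie in a fixed large ball, except with probability $e^{-cn}$. On that event $|\tilde f^\wedge|\ge1/2$ on a fixed ball about the origin, so Lemma 5(ii) applies to $\tilde f$. These facts also hold under uniformly bounded densities converging to $f$ in $L_1$.

*Upper bound.* Take $t=\gamma T$ with $\gamma\le1$. On the events above, $\|\Delta\tilde f\|_2^2\le Cq$. By Lemma 5(i) and (3.10),
$$M_{\tilde f}(\hat H)\le M_{\tilde f}(hI)+1/n\le C/T.\tag{3.12}$$
Thus $n|\hat H|\ge cT$, and $\|\hat H\|=o(1)$ by (3.2). The bias tends to zero, and for small $\gamma$ Lemma 3(i) bounds the stochastic error by $\epsilon/2$.

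*Lower bound.* We use one bump to lower the selected bandwidth and a second to produce the error. Put $a=(h/g)^{d/2}$ and
$$\beta_1=a\phi((\cdot-x)/g),\qquad\beta_2=3\epsilon\phi((\cdot-x)/(\Lambda h)),\qquad\beta=\beta_1+\beta_2.$$
Then $n\|\beta\|_2^2\le C\Lambda^dT$. Sample from the density $f^*$ of (3.5) and take $t=\log n$, so that the events above have probability tending to one. We have
$$\tilde f=u_0+a(\varphi*\phi)((\cdot-x)/g),\qquad u_0=\Big(1-\int\beta\Big)\varphi_g*f+\varphi_g*\beta_2+\varphi_g*\nu.$$
Young's inequality gives
$$\|\Delta(\varphi_g*\beta_2)\|_2^2\le C\Lambda^{2d}h^{2d}g^{-d-4}=o(q).$$
Together with (3.11), this yields $\|\Delta u_0\|_2\le\|\Delta f\|_2+o(\sqrt q)$. Since $a^2g^{d-4}=q-1$, the triangle inequality and (3.3) give
$$\|\Delta\tilde f\|_2^2\le Cq,\qquad B_{\tilde f}(H)\ge cq\min(\|H\|,g)^4,$$
with constants independent of $\Lambda$. So (3.12) holds again. With (3.10) and $h=o(g)$, it implies $\|\hat H\|\le Ch$ and $n|\hat H|\ge cT$. Lemmas 3(i) and 5(i), and $\beta_1\ge0$, now give
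$$\hat f_{\hat H}(x)\ge f(x)+3\epsilon(1-C\Lambda^{-2})-o(1).$$
For large fixed $\Lambda$ this exceeds $f(x)+\epsilon$. Lemma 6 gives the lower bound. □
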